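# Graph Inference from a Walk for Trees Excluding a Fixed Shape is NP-Complete, with Three Polynomial-Time Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph inference from a walk asks for a smallest edge-colored graph, in a prescribed class, in which a given string of $n$ colors is read along a walk through all edges. We ask which restrictions on the shape of a tree keep this problem tractable. The decisive quantity is the number of *branch nodes*, the nodes of degree at least 3. For every fixed $b\ge1$, a smallest tree with at most $b$ branch nodes can be found in $O(n^{b+2})$ time, with no bound on degrees or colors. Conversely, let $C$ be any class of trees that is closed under subtrees and homeomorphism and has no bound on the number of branch nodes. For each fixed number $\sigma$ of colors, the problem for $C$ takes linear time if $C$ contains all trees of maximum degree at most $\sigma$, and is NP-complete otherwise. Hence excluding, up to homeomorphism, one tree $H$ with at least three leaves gives a polynomial problem if $H$ has maximum degree 3 and at most five leaves, and an NP-complete problem for every other $H$. Under the Exponential Time Hypothesis, the exponent of our algorithm is optimal up to a constant factor.

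## 1 Introduction

A walk in an edge-colored graph spells a string, called its trace. In *graph inference from a walk*, we see only the trace and seek a smallest graph of a given class that explains it.

Aslam and Rivest [1] solved the problem for linear chains and cycles by a confluent rewriting system. Raghavan [9] improved the running time to $O(n\log n)$, and Narisada, Hendrian, Yoshinaka and Shinohara [7] to $O(n)$. Pratt-Hartmann [8] proved a related uniqueness theorem for walks on words. Maruyama and Miyano [5] gave a linear-time algorithm for unrestricted trees. They then proved NP-completeness for trees of maximum degree $k\ge3$ with $k+1$ colors, and for caterpillars with bounded hairs [6].

Thus the problem is easy when branching is forbidden and when it is free, and the intermediate classes studied in [6] are hard. Is every intermediate restriction on the shape hard? We have not found this question in the literature. We study it for *shape classes*, the classes of trees closed under subtrees and homeomorphism, and obtain the following results.

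1. Trees with at most $b$ branch nodes can be inferred in $O(n^{b+2})$ time for each fixed $b\geq1$ (Theorem 1). To our knowledge, no polynomial algorithm was known even for $b=1$.
2. Every shape class with unboundedly many branch nodes, except the class of all trees, gives an NP-complete problem. We also find the exact number of colors at which hardness begins (Theorem 2). The NP-completeness theorems of [6] for bounded degree are special cases.
3. Together, these results classify all classes defined by one excluded shape (Corollary 1).

Theorem 2 also shows that the problem is NP-complete for caterpillars with hairs of unbounded length, already with three colors. This answers that part of open problem (4) in [6].

The algorithm rests on the normal forms of [1]. The reductions borrow two devices from [6]: a long path that is too expensive to duplicate, and the parity of edge traversals in a closed walk. Viewing a solution as a tree that folds onto a properly colored one is in the spirit of [5] and of Stallings [10].

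Section 2 fixes terminology. Section 3 gives the algorithm and Section 4 the hardness theorem. Section 5 shows two limits on improving the algorithm.

## 2 Preliminaries

Trees are finite and have at least one edge. A *walk* $w$ is a sequence $w[0],\dots,w[n]$ of consecutively adjacent nodes, and its *trace* is the string of its edge colors. It is *closed* if $w[0]=w[n]$, and *covering* if it uses every edge. (In [6], walks are called partial walks, and covering walks are called walks.) A *tour* of a tree is a closed walk that uses each edge exactly twice.

A tree is *subcubic* if its degrees are at most 3. A *comb* is a subcubic tree whose branch nodes lie on one path. A *planted* tree has a leaf designated as its root. To *hang* it at a node is to identify its root with that node.

Two trees are *homeomorphic* if they become isomorphic after nodes of degree 2 are suppressed. We write $S\preceq T$ if some subtree of $T$ is homeomorphic to $S$. A *shape class* is a class $C$ of uncolored trees such that $S\preceq T\in C$ implies $S\in C$. Examples are the class $\mathrm{Br}_b$ of trees with at most $b$ branch nodes, and $\mathrm{Ex}(H)=\{T: H\not\preceq T\}$.

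For a shape class $C$, the problem GIW($C$) is the following.

**Instance:** A nonempty string $x=x_1\cdots x_n$ and an integer $K$.

**Problem:** Can some tree in $C$ with at most $K$ edges be colored so that it has a covering walk with trace $x$?

The word "covering" may be dropped, since unused edges can be deleted. We write $\mathrm{GIW}_\sigma(C)$ for the restriction to strings with at most $\sigma$ colors.

By Kruskal's theorem that finite trees are well-quasi-ordered by topological containment [4], every shape class is a finite intersection of classes $\mathrm{Ex}(H)$. For fixed $H$, we can test $H\preceq T$ by trying all positions for the leaves of $H$. Hence GIW($C$) is in NP.

Let $y$ be a nonempty string and $y^R$ its reversal. We call $yy^R$ a *mirror* of radius $|y|$, and $yy^Ry$ a *Z-shape*. *Contracting* a Z-shape replaces it by $y$. A string is *irreducible* if it contains no Z-shape.

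**Fact 1** ([1]; running time [7]). *From any string $u$, all maximal sequences of contractions lead to the same irreducible string $\hat u$. This normal form can be computed in linear time.*

A contraction can be undone by walking back and forth. So if $\hat u$ is the trace of a walk, then $u$ is the trace of a walk with the same ends.

## 3 Inferring a tree with few branch nodes from a walk

**Example.** For $x=1223445$, the smallest trees in $\mathrm{Br}_0$, $\mathrm{Br}_1$ and $\mathrm{Br}_2$ have 7, 6 and 5 edges, respectively.

**Theorem 1.** *For every fixed $b\ge1$, a smallest tree in $\mathrm{Br}_b$ having a covering walk with trace $x$ can be found in $O(n^{b+2})$ time.*

The algorithm guesses when each branch node is first visited. The following lemma lets it recognize all later visits. A chain with label $s$ has nodes $0,1,\dots,|s|$.

**Lemma 1.** *Let $s$ be irreducible, and let $u\neq\varepsilon$ be the trace of a walk from $0$ to $i$ on the chain with label $s$.*

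(a) *If $i=|s|$, then $\hat u=s$.*

(b) *Every prefix of $\hat u$ that does not end in a mirror is a prefix of $s$.*

(c) *Suppose that $s$ does not begin with a mirror. Then $\hat u$ is a mirror if and only if $i=0$. In that case $\hat u=yy^R$ for a prefix $y$ of $s$.*

**Proof.** Split a walk starting at $0$ into maximal monotone runs, of lengths $r_1,\dots,r_k$. Suppose $r_j\le\min(r_{j-1},r_{j+1})$ for some $1<j<k$. Then the trace contains a Z-shape whose contraction leaves a walk with the same ends. If there is no such $j$, then
$$r_1\ge r_2>r_3>\dots>r_k,$$
and we call the walk a *spiral*. A spiral ending at $|s|$ has one run, and a spiral ending at $0$ has two. This proves (a).

Let $s'$ consist of the last $|s|-i$ letters of $s$. By (a), the normal form of $us'$ is $s$. By Fact 1, so is the normal form of $\hat us'$. Hence $\hat us'$ is the trace of a walk from $0$ to $|s|$. It follows that $\hat u$ is the trace of a walk $w'$ from $0$ to some $i'\ge i$.

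Since $\hat u$ is irreducible, $w'$ and all its initial parts are spirals. The trace of a spiral with $k\ge2$ runs ends in a mirror of radius $r_k$. This proves (b).

For (c), suppose first that $i=0$. Then $u$ contracts to the trace of a spiral with two equal runs, which is a mirror. Contractions commute with reversal and preserve the parity of the length. By Fact 1, $\hat u$ is therefore a mirror.

Conversely, suppose that $\hat u$ is a mirror, and let $r_1,\dots,r_k$ be the run lengths of $w'$. We have $k\ge2$, since $\hat u$ is not a prefix of $s$. So $\hat u$ ends in a mirror of radius $r_k$, and by symmetry begins with one. That mirror is not a prefix of $s$, which gives $2r_k>r_1$.

If $r_k<r_1$, then $\hat u$ has mirrors centered at the distinct positions $r_k$ and $r_1$. Both have radius at least $r_k>r_1-r_k$, so together they contain a Z-shape. This is impossible. Hence $r_k=r_1$ and $k=2$. Thus $i'=i=0$, and $\hat u$ has the stated form. □

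To *trim* a string $v$, repeatedly delete the second half of a mirror at its end, for as long as possible. The result $y$ is a prefix of $v$ and does not end in a mirror. Moreover, $v$ is the trace of a walk from $0$ on the chain with label $y$.

**Proof of Theorem 1.** We build trees from nodes called *hubs*, chains between hubs called *links*, and chains from a hub to a leaf called *legs*. The links and legs at a hub are its *arms*. Their labels are read away from the hub.

For every sequence $0\le\tau_1<\dots<\tau_a\le n$ with $1\le a\le b$, do the following.

1. Create a hub $h_1$. Make it the current hub $h$, and put $i=\tau_1$.
2. For $j=\tau_1+1,\dots,n$, let $v$ be the normal form of $x_{i+1}\cdots x_j$. Apply the first applicable rule below. If a rule applies, put $i=j$.
   - (R1) If $j\in\{\tau_2,\dots,\tau_a\}$, join $h$ to a new hub by a link with label $v$, and move to the new hub.
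   - (R2) If $v$ is the label of a link at $h$, move to its other end.
   - (R3) If $v=yy^R$, record the *demand* $y$ at $h$.
3. Record the trimmed normal form of $x_{i+1}\cdots x_n$ as a demand at $h$. Record that of $(x_1\cdots x_{\tau_1})^R$ as a demand at $h_1$.
4. At each hub, take the set of nonempty demands. Discard those that are proper prefixes of other demands there, or prefixes of labels of links there. Attach one leg for each remaining demand.

Return the smallest tree obtained. There are $O(n^b)$ sequences, and each takes $O(n^2)$ time by Fact 1.

In every tree obtained, only hubs can be branch nodes, and every demand is a prefix of an arm at its hub. The normal forms of the pieces of $x$, and hence the pieces themselves, can therefore be read in succession. So each tree lies in $\mathrm{Br}_b$ and has a walk with trace $x$.

It remains to show that one of them is optimal. Let $T$ be an optimal tree with covering walk $w$. Call its branch nodes hubs; if it has none, choose any one node as a hub. The hubs divide $T$ into links and legs.

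**Claim 1.** *In $T$, (i) every arm has an irreducible label; (ii) no arm begins with a mirror; (iii) no arm has a label that is a prefix of the label of another arm at the same hub.*

**Proof.** If (i) fails, identify the three parts of the Z-shape. If (ii) fails, fold the mirror in half, which identifies its far end with the hub. If (iii) fails, identify the first arm with the initial part of the second. In each case $T$ maps, preserving colors, onto a smaller tree whose branch nodes are all images of hubs. This contradicts optimality. □

Now take $\tau_1,\dots,\tau_a$ to be the times at which $w$ first visits the hubs.

**Claim 2.** *In step 2, a rule applies at time $j$ exactly when $w[j]$ is a hub, and the algorithm then has $w[j]$ as its current hub. The links created are those of $T$. Each demand is a prefix of an arm of $T$ at its hub.*

**Proof.** We use induction on $j$. Between times $i$ and $j$, the walk $w$ starts at $h$ and stays on one arm. Let $s$ be the label of this arm.

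- *$w[j]$ is a new hub.* Then $v=s$ by Lemma 1(a), and (R1) creates the correct link.
- *$w[j]$ is an old hub other than $h$.* The links created so far form a subtree containing all visited hubs, so this link has been created. We have $v=s$, and by (iii) no other link at $h$ has this label. So (R2) makes the correct move.
- *$w[j]=h$.* By Lemma 1(c), $v=yy^R$ for a prefix $y$ of $s$. By (ii), no link has label $v$, so (R3) applies.
- *$w[j]$ is not a hub.* Rule (R1) does not apply, and Lemma 1(c) excludes (R3). Suppose that $v$ labels a link at $h$. By (ii) at the other end of that link, $v$ does not end in a mirror. Lemma 1(b), applied to the part of the arm visited since time $i$, shows that $v$ is a prefix of $s$. It is a proper prefix if the arm is a link. So the link labeled $v$ is a different arm, contradicting (iii). □

The two demands of step 3 are also prefixes of arms, by Lemma 1(b). Thus every demand that survives step 4 is a prefix of a leg of $T$. Two survivors at one hub cannot be prefixes of the same leg, since neither is a prefix of the other. The tree constructed is therefore no larger than $T$. □

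## 4 Inferring a tree of a prescribed shape from a walk

**Theorem 2.** *Let $C$ be a shape class whose members have unboundedly many branch nodes, and fix $\sigma\geq1$. If $C$ contains every tree of maximum degree at most $\sigma$, then $\mathrm{GIW}_\sigma(C)$ is solvable in linear time. Otherwise it is NP-complete.*

**Corollary 1.** *Let $H$ be a tree of maximum degree $\Delta\ge3$. If $H$ is subcubic and has at most five leaves, then $\mathrm{GIW}(\mathrm{Ex}(H))$ is in P. For every other $H$, the problem $\mathrm{GIW}_\sigma(\mathrm{Ex}(H))$ is NP-complete for $\sigma\ge\Delta$ and solvable in linear time for $\sigma<\Delta$.*

**Proof.** In the first case, $H$ is a comb with $j\le3$ branch nodes. A tree with at least $j$ branch nodes has a path through $j$ of them. Indeed, three branch nodes either lie on one path or have a median that is a further branch node. Hence $\mathrm{Ex}(H)=\mathrm{Br}_{j-1}$, and [1] or Theorem 1 applies.

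If $H$ is not a comb, then $\mathrm{Ex}(H)$ contains all combs. If $H$ is a comb with at least four branch nodes, then $\mathrm{Ex}(H)$ contains every tree obtained by hanging copies of $K_{1,3}$ at one node. In both cases Theorem 2 applies. □

The following consequence is immediate from Theorems 1 and 2.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$. A shape class $C$ is contained in some shape class $C'$, other than the class of all trees, with $\mathrm{GIW}(C')\in\mathrm P$ if and only if the members of $C$ have boundedly many branch nodes.*

For $1\le k\le\infty$, the caterpillars with at most $k$ hairs per backbone node and hairs of any length form a shape class. It contains all combs and omits a subcubic tree. So its inference problem is NP-complete with three colors.

The first part of Theorem 2 follows from [5], as noted in [6]. A smallest unrestricted tree is found in linear time. It is properly colored, so its degrees are at most $\sigma$.

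For the second part, we may take $\sigma$ to be least such that $C$ omits a tree of maximum degree at most $\sigma$. Then $\sigma\ge3$. After some common preparation, we treat three exhaustive cases in Sections 4.2–4.4.

### 4.1 Lifts of a walk

A *test* consists of an uncolored tree $F$, a walk $\omega$ in $F$, a budget $k$ in unary, and two disjoint sets of edges used by $\omega$. These edges are called *rigid edges* and *tolls*.

A *lift* is a tree $T$ with a homomorphism $\pi:T\to F$ and a covering walk $w$ such that $\pi(w[i])=\omega[i]$ for all $i$. Parts of $T$ are said to lie *over* their images. When constructing a lift, we discard unused edges without comment.

A lift is *cheap* if each rigid edge has one preimage and the tolls have at most $k$ preimages altogether. These preimages are called *anchors* and *gates*, respectively.

A *stretching* of a test subdivides each rigid edge and toll into a path, which $\omega$ traverses in full. One edge of the path inherits the role of the original edge.

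**Lemma 2.** *From a test in which $F$ has maximum degree at most $\sigma$, where $\sigma\geq3$, one can compute in polynomial time an instance $(x,K)$ with at most $\sigma$ colors such that, for every shape class $C$:*

(a) *if the test has a cheap lift in $C$, then $(x,K)$ is a yes-instance of GIW($C$);*

(b) *if $(x,K)$ is a yes-instance, then some stretching has a cheap lift in $C$.*

**Proof.** Let $\omega$ have length $\ell$, and let there be $\rho$ rigid edges. Put $M=\ell+1$ and $M'=(k+1)M$. Subdivide each toll into $M$ edges and each rigid edge into $M'$ edges. Color the edges of the resulting tree properly with $\sigma$ colors. Let $x$ be the trace of the subdivided walk, and put
$$K=\rho M'+kM+\ell .$$
A cheap lift has at most $\ell$ edges. Subdividing it and pulling back the colors proves (a).

For (b), let $T\in C$ have at most $K$ edges and a covering walk $w$ with trace $x$. If $w[i]=w[j]$ with $i<j$, then $x_{i+1}\cdots x_j$ can be erased by repeatedly deleting two equal adjacent letters. In a properly colored tree, two such letters represent a step forward and back. Hence $\omega[i]=\omega[j]$, and $\pi(w[i])=\omega[i]$ defines a lift.

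On each subdivided edge, select an edge with fewest preimages. Suppose that a selected rigid edge has at least two, or that the selected tolls have more than $k$ in total. Then $T$ has at least $\rho M'+(k+1)M>K$ edges, a contradiction. □

The next lemma is a form of Fact 1 of [6]. It applies in particular between two consecutive crossings of an anchor, since that part of $w$ is closed.

**Lemma 3.** *Suppose that the image of a closed subwalk of $w$ contains a tour of a subtree $X$ of $F$ and does not otherwise use the edges of $X$. Then the lifted tour traverses a copy of $X$, that is, a subtree mapped isomorphically onto $X$.*

**Proof.** A closed walk in a tree uses each edge an even number of times. So both traversals of an edge of $X$ use the same edge of $T$. The lifted tour thus spans a tree that maps onto $X$ and has as many edges as $X$. □

Let $Q$ be a path in $F$ with pendant paths, called *pins*, at distinct interior nodes. A pin includes its node on $Q$. For a vector $p$ of nonnegative integers, the *$p$-walk* follows $Q$, except that it goes $p_i$ edges into the $i$th pin and straight back.

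**Lemma 4.** *Suppose that two subwalks of $w$, lying over the $p$-walk and the $p'$-walk, have the same first node and the same last node. Let $P$ be the path of $T$ between these nodes. Then $P$ lies over the $p''$-walk for some $p''$. For each $i$ with $p_i\ne p'_i$, some interior node of $P$ over pin $i$ has a third edge, also over pin $i$.*

**Proof.** The first subwalk can turn back only where its image does, namely at the deepest point reached in a pin. At each such point, cancel the common part of the way down and the way up. No backtracking remains, because the two edges of $Q$ beside a pin are distinct. So the result is $P$, and it lies over a $p''$-walk with $p''\le p$. The second subwalk yields the same $P$, hence the same $p''$.

If $p_i\ne p'_i$, one of them exceeds $p''_i$. The canceled part of that subwalk supplies the third edge. □

In Sections 4.2 and 4.3, $Y_0$ is a planted edge, and $Y_{d+1}$ is a planted edge with $\sigma-1$ copies of $Y_d$ hung at its other end. Every tree of maximum degree at most $\sigma$ satisfies $\preceq Y_d$ for large $d$.

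### 4.2 Classes with $\sigma\ge4$

Here $C$ contains all trees of maximum degree at most $\sigma-1$. We first locate a position at which one additional level of branching is forbidden.

**Claim 3.** *There are $d\ge0$ and a tree $A$ of maximum degree at most $\sigma$, with a leaf $z$, having the following properties.*

1. *Hanging $Y_{d+1}$ at $z$ gives a tree outside $C$.*
2. *Take any planted tree of maximum degree at most $\sigma-1$, and hang $Y_d$ at each of its non-root leaves. Hanging the result at $z$ gives a member of $C$.*

**Proof.** Consider trees of maximum degree at most $\sigma-1$ with $Y_d$ hung at every leaf. All of them are in $C$ when $d=0$, but not when $d$ is large. Choose $d$ such that all are in $C$ for $d$ but not for $d+1$.

Now allow either $Y_d$ or $Y_{d+1}$ at each leaf. Among the resulting trees outside $C$, take one that uses $Y_{d+1}$ at the fewest leaves. Removing one of these copies gives $A$ and $z$. Property 2 follows from minimality. □

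We reduce from 3-colorability. Let $G$ have edges $e_1,\dots,e_m$.

To build $F$, attach to $A$ a path $z,s_{-1},s_0,s_1,\dots,s_{m+1}$. Its first edge is rigid and its last edge is a toll. Hang one $Y_d$ at $s_{m+1}$, and $\sigma-2$ copies of $Y_d$ at each of $s_1,\dots,s_m$. Assign one copy at $s_j$ to one endpoint of $e_j$, and the other $\sigma-3$ copies to the other endpoint.

For a node $g$ of $G$, let $X_g$ consist of the path, the copy at $s_{m+1}$, and the copies assigned to $g$. The walk $\omega$ goes from $s_{-1}$ to $z$ and tours $A$. It then tours every $X_g$, starting each time from $z$. The budget is 3.

Suppose that $G$ is 3-colorable. Keep $A$ and the rigid edge, and give each color class its own version of the rest of the path. Let the versions diverge at $s_{-1}$ and $s_0$, so that these nodes have degree at most 3. On each version, keep the last $Y_d$ and the copies assigned to that color class. Its nodes over $s_1,\dots,s_m$ have degree at most $2+(\sigma-3)=\sigma-1$. By property 2, this cheap lift is in $C$.

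Conversely, consider a cheap lift in $C$ of a stretching. By Lemma 3, there is a copy of $A$ on one side of the anchor. On the other side, each $g$ traverses a copy of the corresponding part of $X_g$, and this copy contains one gate. Color $g$ by that gate.

Suppose that the endpoints of $e_j$ receive the same color. Their copies then share the path from the anchor to the gate. The node over $s_j$ on this path carries $\sigma-2$ copies of $Y_d$, and the path continues to another one. This is a subdivided $Y_{d+1}$ attached to $z$, contrary to property 1. Hence the coloring is proper, and Lemma 2 completes the reduction. □

### 4.3 Classes with $\sigma=3$ that contain all combs

For a sequence $\lambda=\lambda_1\cdots\lambda_r$, let $\Gamma(\lambda)$ be a path with $r$ interior nodes, with $Y_{\lambda_i}$ hung at the $i$th.

**Claim 4.** *There are $d\ge0$ and subcubic trees $A,A'$, with leaves $z,z'$, having the following properties.*

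1. *Joining $z$ to $z'$ by a path with $Y_{d+1}$ hung at an interior node gives a tree outside $C$.*
2. *Joining them by a path with copies of $Y_d$ hung at any number of distinct interior nodes gives a member of $C$.*

**Proof.** All trees $\Gamma(0\cdots0)$ are in $C$, whereas $\Gamma(d)\notin C$ for large $d$. Choose $d$ such that $\Gamma(\lambda)\in C$ for all sequences over $\{d\}$, but not for all sequences over $\{d+1\}$.

Among sequences over $\{d,d+1\}$ with $\Gamma(\lambda)\notin C$, take one with the fewest entries $d+1$. Write it as $\lambda',d+1,\lambda''$. Put $A=\Gamma(\lambda')$ and $A'=\Gamma(\lambda'')$, with $z$ the last node of the first path and $z'$ the first node of the second. Property 2 follows from minimality. □

We reduce from three-terminal cut, which is NP-complete for unweighted graphs [3]. We are given a graph $G$ with edges $e_1,\dots,e_m$, terminals $t_1,t_2,t_3$, and an integer $\kappa\le m$. The question is whether its nodes have a partition $V_1,V_2,V_3$, with $t_i\in V_i$, that cuts at most $\kappa$ edges.

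To build $F$, start with the path
$$U=\alpha_2,\alpha_1,\alpha_0,\ q_1,\dots,q_m,\ \beta_0,\beta_1,\beta_2 .$$
Attach a pendant toll at each $q_j$, and hang $Y_d$ at each of $\alpha_1,\alpha_2,\beta_1,\beta_2$. Attach $A$ and $A'$ by rigid edges $\alpha_0z$ and $\beta_0z'$.

The edge $\beta_0\beta_1$, together with everything beyond it, is a subdivided $Y_{d+1}$. Call it $D_\beta$, and define $D_\alpha$ symmetrically.

A walk along $U$ *serves* a node $g$ of $G$ by going out and back on the toll at $q_j$ for each edge $e_j$ incident with $g$. The budget is $m+\kappa$, and $\omega$ has four stages.

1. Start at $\alpha_0$, go to $z$, tour $A$, and return.
2. Go to $\beta_0$ serving $t_1$, and tour $D_\beta$. Go to $\alpha_0$ serving $t_2$, and tour $D_\alpha$. Go to $\beta_0$ serving $t_3$. In these tours, visit the $Y_d$ at $\beta_1$, respectively $\alpha_1$, first.
3. Go to $z'$, tour $A'$, return, and go on to $\beta_2$.
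4. For each nonterminal $g$, traverse $U$ from end to end six times, serving $g$ during the third traversal.

Suppose that a suitable partition exists. Take three copies $U_1,U_2,U_3$ of $U$. Glue $U_1$ to $U_2$ at $\beta_2$, and $U_2$ to $U_3$ at $\alpha_2$. Attach $A$ at $\alpha_0$ of $U_1$ and $A'$ at $\beta_0$ of $U_3$ by the rigid edges. Hang $Y_d$ at the two glued nodes, at $\beta_1$ of $U_1$, and at $\alpha_1$ of $U_2$. Put the toll of $e_j$ on $U_i$ whenever $e_j$ has an endpoint in $V_i$.

Stage 2 lifts through $U_1,U_2,U_3$ in turn. In stage 4, for $g$ in $V_1$, $V_2$ or $V_3$, use the copies in the respective order
$$3,2,1,1,2,3,\qquad 3,2,2,3,3,3,\qquad\text{or}\qquad 3,3,3,3,3,3.$$
There are at most $m+\kappa$ gates. Each branch off the path from $z$ to $z'$ is a path or a $Y_d$, and these branches start at distinct nodes. By property 2, the lift is in $C$.

Conversely, consider a cheap lift $T\in C$ of a stretching. Let $F^\circ$ be the path from $\alpha_0$ to $\beta_0$ together with the subdivided tolls. Call the components of $\pi^{-1}(F^\circ)$ *regions*. Each node $g$ is served within one region $R(g)$.

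**Claim 5.** *The regions $R(t_1),R(t_2),R(t_3)$ are distinct.*

**Proof.** After serving $t_1$, the walk leaves $R(t_1)$ by an edge $f$ over $\beta_0\beta_1$. As $T$ is a tree, it can return to this region only through $f$. Stage 2 crosses $\beta_0\beta_1$ just twice. So if $R(t_1)$ equals $R(t_2)$ or $R(t_3)$, the lifted tour of $D_\beta$ is closed. Similarly, if $R(t_2)=R(t_3)$, the lifted tour of $D_\alpha$ is closed.

In either event, Lemma 3 gives a subdivided $Y_{d+1}$. The walk from the first anchor to the second crosses its root edge exactly twice. So it lies off the path between the anchors, and is connected to that path through its root. By Lemma 3, stages 1 and 3 provide copies of $A$ and $A'$ beyond the anchors. This contradicts property 1. □

Put $V_i=\{g:R(g)=R(t_i)\}$ for $i=1,2$, and let $V_3$ contain the remaining nodes. Every toll has a gate, and the toll of a cut edge has gates in two different regions. Hence at most $\kappa$ edges are cut. Lemma 2 completes the reduction. □

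### 4.4 Classes that omit a comb

Let $L_t$ be a path with $t$ interior nodes, each carrying a pendant edge, planted at an end of the path. Let $\mathrm{St}(r,t)$ consist of $r$ copies of $L_t$ hung at one node.

**Claim 6.** *There are $t\ge1$ and $c\ge2$ with the following properties.*

1. *Hanging $L_{t+1}$ at every leaf of a tree with at least $c$ leaves gives a tree outside $C$.*
2. *$\mathrm{St}(r,t)\in C$ for all $r$.*

**Proof.** Since $C$ omits a comb, the number of branch nodes on a path in a member of $C$ is bounded. The total number of branch nodes is unbounded. Therefore the subtrees spanned by the branch nodes of members of $C$ have unbounded maximum degree. Every direction from a node of such a subtree leads to a branch node, so $\mathrm{St}(r,1)\in C$ for all $r$.

Let $t$ be the largest integer satisfying property 2, and choose $r\geq3$ with $\mathrm{St}(r,t+1)\notin C$. A member of $C$ with sufficiently many leaves has a node of degree at least $r$. Hanging $L_{t+1}$ at all its leaves produces a tree containing a subdivision of $\mathrm{St}(r,t+1)$. This gives $c$. □

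We reduce from *line cover*: can a given set of points in $\mathbb N^3$, written in unary, be covered by $k$ axis-parallel lines? Its NP-completeness is due to Hassin and Megiddo [11]. We include a short reduction from vertex cover for the version needed here.

Number the nodes and the $m$ edges of a simple graph. For edge number $j$, with endpoints $u<v$, take the points
$$(u,u,j),\qquad (u,v,j),\qquad (v,v,j).$$
A vertex cover of size $\kappa$ gives a cover by $\kappa+m$ lines. Use the line $(v,v,*)$ for each chosen node $v$, and one further line for each edge.

Conversely, given a line cover, set aside one line through each middle point. These $m$ lines are distinct and leave an outer point of every edge uncovered. Any line contains points $(v,v,j)$ for at most one $v$. So the remaining lines give a vertex cover.

Now take an instance of line cover, and put $N=c(k+1)+1$. To build $F$, start with a path $z,g_0,g_1,\dots,g_N$ whose first edge is rigid. For $1\le j\le N$, attach a path
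$$g_j,\ y_j,\ s_{j1},\ s_{j2},\ s_{j3},\ y'_j$$
whose last edge is a toll. Attach pins at $s_{j1},s_{j2},s_{j3}$, as long as the largest coordinate, and hang $L_{t-1}$ at $y'_j$. We call the part from $y_j$ onward *block $j$*. The tree $F$ is subcubic.

For every $j$ and every given point $p$, the walk $\omega$ follows the $p$-walk from $z$ to $y'_j$, tours $L_{t-1}$, and retraces the $p$-walk to $z$. The budget is $Nk$.

Suppose that $k$ lines cover the points. Keep one rigid edge $zg_0$. For each block $j$ and each line, attach a separate path at $g_0$ as follows. Let $p$ have the two fixed coordinates of the line, and $0$ in its free coordinate. The path has one edge for each step of the $p$-walk from $g_0$ to $y'_j$. Attach to it the pin of the free coordinate at the appropriate node, and hang $L_{t-1}$ at its end.

This branch is homeomorphic to a subtree of $L_t$ with the same root, and it accommodates every given point on the line. We obtain a cheap lift $T\preceq\mathrm{St}(Nk+1,t)$, which is in $C$.

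Conversely, consider a cheap lift in $C$ of a stretching. Call block $j$ *bad* if two points that differ in at least two coordinates use the same gate of block $j$ on their way out.

In a bad block, Lemma 4 gives two branch nodes over different pins on the path from the anchor to that gate. By Lemma 3, the path continues beyond the gate to a copy of $L_{t-1}$. Hence there is a subdivided $L_{t+1}$ lying over block $j$, with its root over $y_j$.

The path from the anchor to this root lies over the path from $z$ to $y_j$, so it meets no block before its last node. Thus the roots belonging to different bad blocks are the leaves of the subtree they span. The copies of $L_{t+1}$ meet that subtree only at their roots and are pairwise disjoint. By property 1, fewer than $c$ blocks are bad.

In any other block, the points using one gate differ pairwise in at most one coordinate. They therefore lie on one axis-parallel line. If no cover by $k$ lines existed, the number of gates would be at least
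$$(N-c)(k+1)=Nk+1,$$
which exceeds the budget. Lemma 2 completes this reduction and the proof of Theorem 2. □

## 5 Limits of the algorithm

We first show that the exponent in Theorem 1 must grow with $b$, under standard assumptions.

**Theorem 3.** *When $b$ is part of the input, $\mathrm{GIW}_3(\mathrm{Br}_b)$ is W[1]-hard with parameter $b$. Under the Exponential Time Hypothesis, it has no $f(b)\,n^{o(b)}$-time algorithm for any computable function $f$.*

**Proof.** Both statements hold for finding a clique of size $\kappa$, with $\kappa$ in place of $b$; see [2]. Let $G$ have nodes $1,\dots,\nu$ and edges $e_1,\dots,e_m$, where $m\ge\binom\kappa2$ and $\kappa\geq2$. Put $b=\kappa+2$.

Let $F$ be a path $z,s_0,\dots,s_{\nu+1},q_1,\dots,q_m$, with a pin of length 1 at each $s_i$ and a pendant toll at each $q_j$. The edge $zs_0$ is rigid, and the budget is $2m-\binom\kappa2$.

Starting at $z$, the walk $\omega$ tours the path from $z$ to $q_1$ together with the pins at $s_0$ and $s_{\nu+1}$. Then, for each $e_j=\{u,v\}$, it follows two routes from $z$ to the end of the $j$th toll, retracing each afterward. The first route enters no pin. The second enters the pins at $s_u$ and $s_v$.

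Given a clique, keep the path from $z$ to $s_{\nu+1}$, with the pins at $s_0$, at $s_{\nu+1}$, and at the clique nodes. At $s_{\nu+1}$, attach one leg for each toll, following the first route. At $s_0$, attach one leg for each edge outside the clique, following its second route step by step. This is a cheap lift with $\kappa+2$ branch nodes.

Conversely, consider a cheap lift in $\mathrm{Br}_b$ of a stretching. By Lemma 3, it has branch nodes over $s_0$ and $s_{\nu+1}$. So at most $\kappa$ other pins have a branch node over them. At least $\binom\kappa2$ tolls have just one gate. For each such toll, Lemma 4 gives branch nodes over the pins of both endpoints of its edge. Thus at most $\kappa$ nodes span at least $\binom\kappa2$ edges, and they form a clique. Apply Lemma 2. □

Theorem 1 also does not extend to all subclasses of $\mathrm{Br}_b$. The foldings in Claim 1 can leave such a subclass.

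**Theorem 4.** *Let $C$ consist of the trees that have at most nine branch nodes, all on one path. With no bound on the number of colors, GIW($C$) is NP-complete.*

**Proof.** Use the reduction of Section 4.3 with $d=0$ and $A=A'=K_{1,3}$. Contract the path from $\alpha_0$ to $\beta_0$ in $F$ to a single node, and apply Lemma 2 with $\sigma$ equal to the resulting maximum degree.

The lift built from a partition has at most nine branch nodes: three over the contracted node, four carrying $Y_0$, and the centers of $A$ and $A'$. They lie on one path. The converse direction uses only property 1 of Claim 4. This property holds because the branch nodes of $\Gamma(0,1,0)$ do not lie on one path. □

## Concluding Remarks

We have determined the complexity of graph inference from a walk for each class $\mathrm{Br}_b$, for every shape class with unboundedly many branch nodes, and hence for every single excluded shape.

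We have not classified all shape classes contained in some $\mathrm{Br}_b$. Theorem 4 gives a hard one. On the other hand, every shape class with boundedly many leaves is polynomial. It has finitely many homeomorphism types, and contracting a Z-shape preserves the type. By Lemma 1(a), each maximal unbranched path of an optimal tree is therefore labeled, up to reversal, by the normal form of a substring of $x$. So only polynomially many trees need to be tried.

We leave three questions.

(1) Is GIW($C$) either polynomial or NP-complete for every shape class $C\subseteq\mathrm{Br}_b$?

(2) What is the least number that can replace nine in Theorem 4?

(3) Can a smallest tree with at most one branch node be inferred in nearly linear time?
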